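# Optimal stabilization of the slow-fast fold normal form and the Korteweg–de Vries integrals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the fold normal form $\varepsilon\dot z=-(z^2+x_1)$, with $x_1$ driven through a chain of $n$ integrators. We ask for a stabilizing feedback with two properties: 1) it minimizes the squared control effort plus some penalty, of any sign, on the slow variables only; 2) its closed loop is invariant under $z(t)\mapsto -z(t)$, so that it treats the attracting and the repelling branch alike. We prove that, for every $n$ and every choice of stable closed-loop poles, exactly one smooth feedback near the fold has both properties. Its cost is necessarily a combination of Korteweg–de Vries integrals. The feedback extends to a real-analytic, globally stabilizing and globally optimal law, given by a polynomial spectral factorization. For small $\varepsilon$, global stability persists under an unknown drift that enters with the control, has a known value at the fold, and obeys a growth bound. The planar case is worked out as an example.

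## 1 Introduction

At a fold point of a slow-fast system, an attracting and a repelling branch of the critical manifold meet, and the usual reduction to a slow and a fast subsystem fails. Jardón-Kojakhmetov, Scherpen and del Puerto-Flores [1] stabilize such a point through the slow variables. They blow up the fold and design a backstepping controller in the resulting chart. Later work treats more degenerate points and enlarges the region of attraction, with local conclusions [2,3].

The controller of [1] removes the difference between the two branches: if $z(t)$ is a response of the nominal closed loop, then so is $-z(t)$. It achieves this by cancelling the nonlinearity, without regard to the effort required. We ask whether the same symmetry can come from an *optimal* design, in which one pays for the control and for the slow variables on which it acts.

Existing results do not answer this question. For a given cost, the Hamilton–Jacobi–Bellman equation can be solved locally by power series [4]. Inverse optimal control, which goes back to Kalman [5], yields global laws, but the penalty then depends on all states and the control weight is usually state dependent [6,7]. Near bifurcations, optimal control has been studied for the scalar saddle-node with direct actuation, where closed-form approximations of open-loop controls are available [8], for the cusp by asymptotic methods [9], and for entry-exit problems [10].

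The main contribution of this paper is a complete answer for the fold normal form driven by a chain of $n$ integrators. For $n\ge2$ the slow system is under-actuated, a case left open in [1]. Theorem 10 shows that each stable set of poles belongs to exactly one symmetric optimal feedback near the fold, provided that the penalty is allowed to change sign. It also solves the corresponding nonlinear optimal control problem globally. Theorem 12 shows that, for small $\varepsilon$, this feedback remains globally stabilizing under an unknown matched drift with known value at the fold and bounded growth rate. The controller of [1] lacks this property even for a linear drift (Remark 4).

The starting point is that the fast equation, solved for $x_1$, is the Miura transformation of Korteweg–de Vries theory [11]. Several of our tools have known antecedents.

- The conserved densities come from [12], and our value function is modelled on the trace formulas of [13]. On the whole line, multisolitons are constrained minimizers of these integrals; see [14].
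- Proposition 5 is a version, with interpolation at infinity, of degree-constrained interpolation [15]. Its proof uses the entropy convexity of [16].
- In suitable coordinates our closed loop is a Chandrasekhar, or fast filtering, equation [17,18]. Formulas like (15) are known for Dirac systems with rational spectral data [19].
- For polynomial densities, Lemma 9 is essentially known [20]. We prove the smooth version that we need.

To our knowledge, the feedback, its optimality and its characterization are new.

Section 2 collects the algebraic preliminaries, and Section 3 describes the class of systems. In Section 4 we desingularize and formulate the question precisely. Section 5 contains the design and the proofs, Section 6 an example, and Section 7 some open problems.

## 2 Preliminaries

**Abbreviations.** GAS stands for globally asymptotically stable, HJB for Hamilton–Jacobi–Bellman, and KdV for Korteweg–de Vries.

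**Notation.** Throughout, $n\ge1$ and $N=n+1$. Smooth means $C^\infty$. A polynomial is Hurwitz if it is real and all its roots have negative real part. For a function or series $F(s)$ we put $F^*(s)=F(-s)$. If $F$ is expanded in descending powers of $s$, then $[F]_+$ is its polynomial part and $\operatorname{res}F$ is the coefficient of $s^{-1}$.

Let $\zeta_0=\zeta,\zeta_1,\zeta_2,\dots$ represent a scalar function and its derivatives. Let $D$ be the total derivative, $D\zeta_j=\zeta_{j+1}$, and set
$$\chi_1=-(\zeta_1+\zeta^2),\qquad \chi_{j+1}=D\chi_j .$$
Both $(\zeta_0,\dots,\zeta_m)$ and $(\zeta,\chi_1,\dots,\chi_m)$ are global polynomial coordinates on the same space, denoted $J^m$. We give $\zeta_j$ and $\chi_j$ the weight $j+1$.

The reflection $\sigma$ changes the sign of every $\zeta_j$. A function on $J^m$ is *even* or *odd* according to its behaviour under $\sigma$. We write $F\simeq G$ if $F-G=DW$ for some smooth function $W$ of finitely many $\zeta_j$. Inspecting the highest variable shows that if $DW$ is a function on $J^m$, then $W$ is a function on $J^{m-1}$.

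### 2.1 The KdV densities

Let $r=\sum_{j\ge1}r_js^{-j}$ be the formal solution of
$$Dr=sr-\zeta(1-r^2).\tag{1}$$
Thus $r_1=\zeta$ and $r_{j+1}=Dr_j-\zeta\sum_{i+l=j}r_ir_l$. For instance, $r_2=\zeta_1$ and $r_3=\zeta_2-\zeta^3$. Each $r_j$ is odd, has weight $j$, and equals $\zeta_{j-1}$ plus terms of degree at least three in lower derivatives. Hence $(r_1,\dots,r_{m+1})$ is a third global coordinate system on $J^m$.

Put $\mu=\zeta-sr/(1-r)=\sum_{j\ge1}\mu_js^{-j}$. Substitution in (1) gives
$$s\mu=\chi_1+D\mu+\mu^2,\qquad D\log(1-r)=\mu+\zeta r.\tag{2}$$
By the first identity, each $\mu_j$ is a polynomial of weight $j+1$ in the $\chi_i$ alone. The following normal form is classical.

**Lemma 1.** *There are polynomials $h_0=-\chi_1$ and $h_j=\chi_j^2+\tilde h_j(\chi_1,\dots,\chi_{j-1})$, $j\geq 1$, such that*
$$h_j\simeq(-1)^j\zeta r_{2j+1}.\tag{3}$$
*In particular $h_j\circ\sigma\simeq h_j$. Moreover, the part of $h_j$ that is quadratic in $\zeta_0,\zeta_1,\dots$ is $\simeq\zeta_j^2$.*

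**Proof.** By (2), the polynomial $(-1)^{j+1}\mu_{2j+1}$ satisfies (3). The right side of (3) is even, and its quadratic part is $(-1)^j\zeta\zeta_{2j}\simeq\zeta_j^2$. For $j=0$ we are done, since $\mu_1=\chi_1$.

Let $j\ge1$. A monomial that is linear in its highest variable $\chi_m$, with $m\geq 2$, is equivalent to a polynomial in $\chi_1,\dots,\chi_{m-1}$, by integration by parts. We may therefore assume that every monomial contains its highest variable at least twice. As the weight is $2j+2$, the result is $\alpha\chi_j^2$ plus terms of degree at least three in $\chi_1,\dots,\chi_{j-1}$. Comparing quadratic parts gives $\alpha=1$. ∎

The $h_j$ are the conserved densities of the KdV equation. The first ones are
$$h_0=-\chi_1,\quad h_1=\chi_1^2,\quad h_2=\chi_2^2-2\chi_1^3,\quad h_3=\chi_3^2-10\chi_1\chi_2^2+5\chi_1^4 .$$

## 3 Setting of the problem

We consider the slow-fast control system
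$$
\begin{aligned}
\dot x_i&=x_{i+1},\qquad 1\le i<n,\\
(\dot x_n,\dot w)&=f(x,w,z,\varepsilon)+B(x,w,z,\varepsilon)\,u,\\
\varepsilon\dot z&=-(z^2+x_1),
\end{aligned}\tag{4}
$$
where $x\in\mathbb R^n$, $z\in\mathbb R$, $w\in\mathbb R^{n_w}$ with $n_w\ge0$, and $u\in\mathbb R^{1+n_w}$. The additional slow variables $w$ are included so that $n=1$ gives the form studied in [1]. We make two assumptions.

**A1.** The matrix $B$ is invertible, and both $B$ and $\varepsilon$ are known.

**A2.** The drift $f$ is continuous. There are a known vector $A$ and a constant $C$, both independent of $\varepsilon$, such that $|f-A|\le C\,\Gamma(x,w,z)$, where
$$\Gamma=|z|+|z|^{N+1}+\sum_{i=1}^n\Big(|x_i|+|x_i|^{\frac{N+1}{i+1}}\Big)+|w|+|w|^{\frac{N+1}{N}} .$$

For example, A2 holds if $f(0,0,0,\varepsilon)=A$ and $f$ is globally Lipschitz in the state, uniformly in $\varepsilon$.

## 4 Geometric desingularization and symmetric optimal feedback

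We use the chart
$$\varepsilon=\rho^{n+2},\quad z=\rho^n\zeta,\quad x_i=\rho^{2(N-i)}\chi_i,\quad w=\rho^2\eta,\quad t=\rho^2\tau .\tag{5}$$
For $n=1$ it is the chart used in [1]. A prime denotes $d/d\tau$.

**Proposition 2.** *Let A1 and A2 hold, and put $Bu=-A+(v,\tilde v)$ with $v\in\mathbb R$. In the chart (5), system (4) becomes*
$$\chi_i'=\chi_{i+1}\ \ (i<n),\qquad(\chi_n',\eta')=(v,\tilde v)+d,\qquad\zeta'=-(\zeta^2+\chi_1),$$
*where $|d|\le C\rho\,\Gamma(\chi,\eta,\zeta)$ for $0<\rho\le1$.*

**Proof.** Substitution gives the equations, with $d=f-A$. Each original state variable is its chart variable times a factor at most $\rho$, and every exponent in $\Gamma$ is at least one. ∎

Setting $d=0$ and omitting $\eta$ gives the *nominal system*
$$\chi_i'=\chi_{i+1}\ \ (i<n),\qquad\chi_n'=v,\qquad\zeta'=-(\zeta^2+\chi_1).\tag{6}$$
If $f\equiv A$ and $n_w=0$, then (4) is an exact rescaling of (6) for every $\varepsilon>0$. The state $y=(\chi,\zeta)\in\mathbb R^N$ of (6) is a point of $J^n$, the input is $v=\chi_N$, and $D$ is the derivative along (6).

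**Definition 3.** Let $p=s^N+p_1s^{N-1}+\dots+p_N$ be Hurwitz. Let $v=k(y)$ be a smooth feedback near the origin with $k(0)=0$.

- The feedback *has poles $p$* if $p$ is the characteristic polynomial of the linearized closed loop.
- It is *symmetric* if $v-k(y)$ is odd. Equivalently, $-\zeta(\tau)$ is a closed-loop response whenever $\zeta(\tau)$ is.
- It is *slow-optimal* if there are smooth functions $\ell(\chi)$ and $V(y)$ near the origin, vanishing there, such that for all $v$
$$v^2+\ell(\chi)+DV=(v-k(y))^2.\tag{7}$$

Identity (7) is the HJB equation for the cost
$$\int_0^\infty\big(v^2+\ell(\chi)\big)\,d\tau .\tag{8}$$
Integrating (7) shows that a feedback with poles $p$ minimizes (8) among the trajectories that stay near the origin and converge to it. Conversely, suppose that it minimizes (8) in this sense. Its cost-to-go $V$ is smooth, by exponential stability. By dynamic programming, the left side of (7) is nonnegative and vanishes at $v=k(y)$. Since it is a monic quadratic in $v$, (7) follows.

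We impose no sign on $\ell$. This matters at a fold, because $-\chi_1\simeq\zeta^2$: a linear term in the slow variable acts as a quadratic penalty on the fast one.

**Remark 4.** For $n=1$ and $n_w=0$, the controller of [1] can be written as
$$v=(2\zeta-p_1)(\zeta^2+\chi_1)+p_2\zeta .\tag{9}$$
It gives $\zeta''+p_1\zeta'+p_2\zeta=0$, so it is symmetric and globally stabilizes (6). The global statement in [1] for a nonconstant drift does not hold as written. Indeed, for $f=-x_1$ and $B=1$, the closed loop has a second equilibrium at $z=-p_2\varepsilon^{-1/3}$, $x_1=-z^2$, for every $\varepsilon>0$.

## 5 Controller design via spectral factorization

Fix a monic Hurwitz polynomial $p$ of degree $N$. To handle large states later, we embed it in the family
$$p^\theta=s^N+\theta p_1s^{N-1}+\dots+\theta^Np_N,\qquad\theta\ge0 .$$
Write $P=p^\theta(p^\theta)^*$. A pair of real polynomials
$$a=s^N+a_1s^{N-1}+\dots+a_N,\qquad b=b_1s^{N-1}+\dots+b_N$$
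is *admissible* if $a$ has no root with positive real part and
$$aa^*-bb^*=P.\tag{10}$$
For such a pair we put $R=b/a=\sum_{j\ge1}R_js^{-j}$ and $\lambda=ab^*$. By (10),
$$\lambda=\frac{PR^*}{1-RR^*}.\tag{11}$$

### 5.1 The feedback

**Proposition 5.** *For every $\theta\ge0$ and $y\in\mathbb R^N$ there is exactly one admissible pair with $R_j=r_j(y)$ for $j=1,\dots,N$. It is continuous in $(\theta,y)$. For $\theta>0$ it is real-analytic in $y$, and $a$ is Hurwitz.*

**Proof.** The even polynomial $P+bb^*$ is nonnegative on the imaginary axis. Hence each $(\theta,b)$ determines a unique admissible $a$, which depends continuously on $(\theta,b)$.

For $\theta>0$, the polynomial $a$ is Hurwitz, so $a$ and $a^*$ are coprime. The map $\delta a\mapsto a^*\delta a+a\,\delta a^*$ is then an isomorphism from the polynomials of degree less than $N$ onto the even polynomials of degree less than $2N$. So $a$ is analytic in $b$.

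For every $\theta\geq 0$ we have $|R(i\omega)|<1$ when $\omega\ne0$. Thus $R$ has no pole in the closed right half-plane, even if $a(0)=0$. It remains to invert the map $\Psi_\theta(b)=(R_1,\dots,R_N)$.

*Injectivity.* On the unit disc let $G(\xi)=\bar\xi/(1-|\xi|^2)$. Its conjugate is the gradient of $-\frac12\log(1-|\xi|^2)$, a function with positive definite Hessian. Therefore
$$\operatorname{Re}\big[(G(\xi)-G(\tilde\xi))(\xi-\tilde\xi)\big]>0\qquad\text{for }\xi\ne\tilde\xi .$$
By (11), $\lambda=P\,G(R)$ on the imaginary axis away from zero.

Suppose that $\Psi_\theta(b)=\Psi_\theta(\tilde b)$, that is, $R-\tilde R=O(s^{-N-1})$. Then the polynomial $\lambda-\tilde\lambda$ is $O(|\omega|^{N-1})$ on the axis, so its degree is at most $N-1$. The rational function $(\lambda-\tilde\lambda)(R-\tilde R)$ is thus $O(s^{-2})$ and has no pole in the closed right half-plane. Its integral over the axis vanishes by Cauchy's theorem.

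The real part of this function is positive wherever $R\ne\tilde R$ and $\omega\neq0$. Hence $R=\tilde R$. Now $aa^*=P/(1-RR^*)$ gives $a=\tilde a$, and so $b=\tilde b$.

For $\theta>0$ the same argument applies to a tangent vector $\delta b$ in the kernel of $d\Psi_\theta$, with the product $\delta\lambda\,\delta R$ and the Hessian in place of the differences. It gives $\delta R=0$, then $\delta a=0$, and then $\delta b=0$. So $\Psi_\theta$ is a local analytic diffeomorphism.

*Surjectivity.* The continuous map $(\theta,b)\mapsto(\theta,\Psi_\theta(b))$ commutes with the dilations
$$(\theta,b_j,R_j)\mapsto(\nu\theta,\nu^jb_j,\nu^jR_j),\qquad \nu>0.$$
It vanishes only at the origin, because $\Psi_\theta(b)=0$ implies $b=aR=O(s^{-1})$. Hence it is proper. The image of each $\Psi_\theta$ is therefore closed, and it is open by invariance of domain. So the map is a proper continuous bijection of $[0,\infty)\times\mathbb R^N$, and thus a homeomorphism. ∎

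We have $r_{N+1}=-v+\phi(y)$ for a polynomial $\phi$ of weight $N+1$. With $a$ as in Proposition 5, define
$$k^\theta(y)=\phi(y)+a_1r_N+a_2r_{N-1}+\dots+a_Nr_1,\qquad k_p=k^1 .\tag{12}$$
Since $\operatorname{res}(aR)=\operatorname{res}b=0$, we get
$$e:=k^\theta(y)-v=r_{N+1}-R_{N+1}.\tag{13}$$
In words, the state fixes the first $N$ coefficients of $r$, and the feedback makes the next coefficient agree with that of $b/a$.

Let $\delta_\nu$ multiply each variable by $\nu$ raised to its weight. The dilation symmetry in the proof above gives $k^{\nu\theta}(\delta_\nu y)=\nu^{N+1}k^\theta(y)$.

### 5.2 The closed loop

**Proposition 6.** *Let $\theta\ge0$. The system*
$$a'=-b_1b,\qquad b'=sb-b_1a\tag{14}$$
*preserves admissibility, and $(p^\theta,0)$ is GAS among admissible pairs. Under the correspondence of Proposition 5, its solutions are solutions of (6) with $v=k^\theta(y)$ and $\zeta=b_1$. In particular, $k_p$ renders the origin GAS. Moreover, $k_p$ is symmetric and has poles $p$.*

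**Proof.** Direct differentiation shows that $aa^*-bb^*$ is constant along (14). Hence $|a|^2=P+|b|^2$ on the imaginary axis. For $\theta>0$, no root of $a$ can reach the axis.

For $\theta=0$, the only possible imaginary root is $s=0$. Since $|b|\le|a|$ on the axis, its multiplicity is the order of vanishing of the vector $(a,b)$ at $s=0$. This order is constant in time: given $b_1(\tau)$, system (14) is linear, and its fundamental matrix is invertible and entire in $s$. So admissibility is preserved in this case too.

For $\operatorname{Re}\alpha\ge0$ one has $\frac1{2\pi}\int_{\mathbb R}\log|1+\alpha^2/\omega^2|\,d\omega=\operatorname{Re}\alpha$. Applying this to the factors $s+\alpha$ of $a$ and of $p^\theta$ gives
$$a_1-\theta p_1=\frac1{2\pi}\int_{\mathbb R}\log\Big(1+\frac{|b(i\omega)|^2}{P(i\omega)}\Big)d\omega .$$
This function of $b$ is continuous and positive definite. It is radially unbounded by Fatou's lemma, and its derivative along (14) is $-b_1^2$. A solution with $b_1\equiv0$ has $b_j'=b_{j+1}$ for $j<N$, hence $b\equiv0$. LaSalle's principle gives global asymptotic stability.

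By (14), $R'=sR-b_1(1-R^2)$. This is (1) for $\zeta=b_1$. So every $R_j(\tau)$ equals $r_j$ evaluated on $\zeta(\tau)$ and its derivatives. In particular, $(a,b)$ remains the pair attached to the state, and $e=0$. For $\theta>0$ the feedback is analytic, so these are all the closed-loop solutions.

The reflection $\sigma$ replaces $r$ by $-r$ and $(a,b)$ by $(a,-b)$, so $e$ is odd. Finally, for $\theta=1$ we have $a=p$ at $y=0$. The linear part of $e$ is therefore $p(D)\zeta$. ∎

**Proposition 7.** *Suppose that $p$ has simple roots $s_1,\dots,s_N$. Let $(a,b)$ be the pair attached to the initial state, with $\theta=1$, and put*
$$\beta_j(\tau)=\frac{b(s_j)\,p(-s_j)}{a(-s_j)\,\frac{dp}{ds}(s_j)}\,\exp(s_j\tau),\qquad M_{jl}(\tau)=\frac{\beta_j(\tau)}{s_j+s_l}.$$
*Then the response under $k_p$ is, for all $\tau\ge0$,*
$$\zeta(\tau)=(1,\dots,1)\,\big(I-M(\tau)^2\big)^{-1}\beta(\tau).\tag{15}$$

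**Proof.** Along (14), put $\gamma_j=b(s_j)/a(-s_j)$. From (14), (10) and $P(s_j)=0$ we get $\gamma_j'=s_j\gamma_j$ and $a(s_j)=\gamma_jb(-s_j)$. Hence $F_\pm=a\pm b$ satisfy
$$F_\pm(s_j)=\pm\gamma_jF_\pm(-s_j).$$
Write $F_\pm/p=1+\sum_l\xi^\pm_l/(s-s_l)$. These conditions become $(I\pm M)\xi^\pm=\pm\beta$. Since $2\zeta=2b_1=\sum_l(\xi^+_l-\xi_l^-)$, formula (15) follows once $I\pm M$ is shown to be invertible.

Let $(I\pm M)\xi=0$ and put $g=p\sum_l\xi_l/(s-s_l)$. Then $\deg g<N$ and $g(s_j)=\pm\gamma_jg(-s_j)$. The polynomial $gF_\mp^*+g^*F_\mp$ has degree less than $2N$ and vanishes at the $2N$ points $\pm s_j$, so it is zero.

By the maximum principle, $|R|<1$ in the closed right half-plane. Thus $F_\mp$ is Hurwitz and coprime to $F_\mp^*$. It must divide $g$, so $g=0$ and $\xi=0$. ∎

### 5.3 Optimality

In this subsection and the next, $\theta=1$. Define numbers $c_j$, with $c_N=1$, and a running cost by
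$$|p(i\omega)|^2=\sum_{j=0}^Nc_j\omega^{2j},\qquad L_p=\sum_{j=0}^Nc_jh_j=v^2+\ell_p(\chi_1,\dots,\chi_n).\tag{16}$$
The last equality uses Lemma 1. Since $P=\sum_j c_j(-s^2)^j$, relation (3) gives
$$L_p\simeq\operatorname{res}(\zeta Pr).\tag{17}$$

**Proposition 8.** *There is a smooth function $V_p$ on $\mathbb R^N$, with $V_p(0)=0$, such that $L_p+DV_p=(v-k_p(y))^2$ for all $(y,v)$.*

**Proof.** Use $(r_1,\dots,r_N)$ as state coordinates, and let $\partial=\partial/\partial r_N$. Among $Dr_1,\dots,Dr_N$, only the last contains $r_{N+1}$, and with coefficient one. By (13), $D$ therefore acts on functions of the state as the closed-loop derivative plus $e\,\partial$. From (14), (10) and $bb^*=R\lambda$ we obtain
$$
\begin{aligned}
DR&=sR-\zeta(1-R^2)+e\,\partial R,\\
D\lambda&=-(s+2\zeta R)\lambda-\zeta P+e\,\partial\lambda .
\end{aligned}\tag{18}
$$
The interpolation conditions give $\partial R=s^{-N}+O(s^{-N-1})$. Differentiating (11) then gives
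$$\partial\lambda=P\,\frac{\partial R^*+(R^*)^2\,\partial R}{(1-RR^*)^2}=s^N+O(s^{N-1}).$$

Consider the formal series $\Delta=r-R=e\,s^{-N-1}+O(s^{-N-2})$. By (1) and (18),
$$D\Delta=(s+2\zeta R)\Delta+\zeta\Delta^2-e\,\partial R .$$
Put $H=e\lambda\,\partial R-\zeta PR$. Then
$$D(\lambda\Delta)=-\zeta Pr-H+e\,\Delta\,\partial\lambda+\zeta\lambda\Delta^2 .$$
Here $\operatorname{res}(\Delta\,\partial\lambda)=e$. Also $\lambda\Delta^2=O(s^{-3})$, because $\deg\lambda\le2N-1$. Hence
$$D\operatorname{res}(\lambda\Delta)=e^2-\operatorname{res}(\zeta Pr)-\operatorname{res}H.\tag{19}$$

We next show that $\operatorname{res}H\simeq0$. Let $\Lambda=-P\log(1-RR^*)$. This function is smooth on the imaginary axis, even in $s$, and meromorphic at infinity. So $\Lambda-[\Lambda]_+$ and its derivatives with respect to $y$ are $O(s^{-2})$, locally uniformly in $y$. Therefore
$$U(y)=\frac1{2\pi}\int_{\mathbb R}\big(\Lambda-[\Lambda]_+\big)(i\omega)\,d\omega$$
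is smooth and can be differentiated under the integral sign. By (11) and (18),
$$D\Lambda=\lambda\,DR+\lambda^*DR^*=H+H^*.$$

The function $H$ is rational, with all its poles in the open left half-plane. So
$$H-[H]_+=\frac{\operatorname{res}H}{s+1}+H_2,$$
where $H_2=O(s^{-2})$ has no pole in the closed right half-plane and thus has zero integral over the axis. It follows that
$$DU=\frac{\operatorname{res}H}{2\pi}\int_{\mathbb R}\frac{2\,d\omega}{1+\omega^2}=\operatorname{res}H .$$

Together with (17) and (19), this gives $e^2-L_p=DV_p$ for a smooth function $V_p$ of finitely many $\zeta_j$. The left side is a function on $J^N$. Hence $V_p$ is a function on $J^n$, that is, of the state. Subtracting a constant makes $V_p(0)=0$. ∎

### 5.4 Uniqueness

**Lemma 9.** *Let $L(\chi_1,\dots,\chi_N)$ be smooth near the origin, with $L(0)=0$ and $L\circ\sigma\simeq L$. Then, near the origin,*
$$L=\sum_{j=0}^N\tilde c_jh_j+DW,$$
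*where the $\tilde c_j$ are constants and $W$ depends on the $\chi_i$ alone.*

**Proof.** *Step 1: an even function $F(\chi_1,\dots,\chi_m)$ is constant near the origin.*

Let $Q$ be the derivative with respect to $\zeta$ at fixed $\chi_1,\chi_2,\dots$. It annihilates $\mu$, so $Qr=(1-r)^2/s$. The reflected vector field $\tilde Q$, defined by $\tilde Q\Phi=-\big(Q(\Phi\circ\sigma)\big)\circ\sigma$, satisfies $\tilde Qr=(1+r)^2/s$. Both fields annihilate $F$, and hence so do
$$Z_0=\tfrac14(\tilde Q-Q),\qquad Z_1=\tfrac12(\tilde Q+Q),\qquad Z_{j+1}=[Z_j,Z_0]\quad (j\geq1).$$
We have $Z_0r=r/s$. By induction,
$$Z_jr=s^{-j}\big(1-(-1)^jr^2\big),\qquad j\ge1 .$$
Thus $Z_jr_i=0$ for $i<j$, and $Z_jr_j=1$. The fields $Z_1,\dots,Z_{m+1}$ therefore span every tangent space of $J^m$, which proves the claim.

*Step 2: reduction of the order.*

We use standard properties of variational derivatives [21, Chapters 4 and 5]. Let
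$$g=\sum_{i\geq1}(-D)^{i-1}\frac{\partial L}{\partial\chi_i}$$
be the variational derivative of $L$ with respect to $\chi_1$. By the chain rule, the variational derivative with respect to $\zeta$ is $(D-2\zeta)g$. It is odd, because $L\circ\sigma\simeq L$.

Suppose that $g$ is not constant near the origin. Let $\chi_m$, with $m\le2N-1$, be the highest variable on which it depends. The coefficient of $\zeta_{m+1}$ in the odd function $(D-2\zeta)g$ is $-\partial g/\partial\chi_m$. This coefficient is even, so by Step 1 it is a nonzero constant.

The linearization of a variational derivative is a formally self-adjoint operator. Its order $m-1$ is therefore even, say $m=2j-1$ with $1\le j\le N$. The variational derivative of $h_j$ is $2(-1)^{j-1}\chi_{2j-1}$ plus terms in lower variables. Subtracting a multiple of $h_j$ from $L$ thus lowers $m$, and by Lemma 1 it preserves the hypotheses.

After finitely many steps $g$ is constant. After subtracting a multiple of $h_0$, it is zero. Integration by parts in
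$$L=\int_0^1\sum_i\chi_i\frac{\partial L}{\partial\chi_i}(t\chi)\,dt$$
then gives $L=\chi_1\int_0^1g(t\chi)\,dt+DW=DW$, with $W$ a function of the $\chi_i$. ∎

We can now answer the question posed in the introduction.

**Theorem 10.** *Consider the nominal system (6) with any $n\ge1$, and let $p$ be a monic Hurwitz polynomial of degree $n+1$.*

1. *The feedback $k_p$ of (12) is real-analytic on $\mathbb R^{n+1}$, is symmetric, has poles $p$, and renders the origin GAS.*
2. *For every initial state, $k_p$ generates the unique minimizer of $\int_0^\infty(v^2+\ell_p(\chi))\,d\tau$, with $\ell_p$ as in (16), among all locally square-integrable controls whose trajectory converges to the origin.*
3. *Every symmetric slow-optimal feedback with poles $p$ coincides with $k_p$ near the origin. There, its penalty $\ell$ differs from $\ell_p$ by the total derivative of a function of the slow variables.*

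**Proof.** Part 1 is contained in Propositions 5 and 6.

For part 2, Proposition 8 gives
$$\int_0^TL_p\,d\tau=V_p(y(0))-V_p(y(T))+\int_0^T(v-k_p(y))^2\,d\tau .$$
As $T\to\infty$, the right side has a limit in $[V_p(y(0)),\infty]$. The lower bound is attained exactly when $v=k_p(y)$ almost everywhere.

For part 3, let $k$ be such a feedback and put $L=v^2+\ell$. By (7), $L\simeq(v-k)^2$, and the right side is even. Lemma 9 gives $L=\sum\tilde c_jh_j+DW$.

Now take the quadratic Taylor terms in the variables $\zeta_j$. Since $k$ has poles $p$, the linear part of $k-v$ is $p(D)\zeta$. By Lemma 1,
$$(p(D)\zeta)^2\simeq\sum_j\tilde c_j\zeta_j^2 .$$
Integrate this along arbitrary compactly supported functions $\zeta$. Plancherel's identity gives $|p(i\omega)|^2=\sum\tilde c_j\omega^{2j}$. Thus $\tilde c_j=c_j$ and $\ell-\ell_p=DW$.

Consequently
$$(v-k)^2-(v-k_p)^2=DS$$
for a function $S$ of the state with $S(0)=0$. Integrating along the closed loop of $k$ gives $S\ge0$ near the origin. Integrating along that of $k_p$ gives $S\le0$. Hence $S=0$ and $k=k_p$ near the origin. ∎

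### 5.5 Unknown drift

At large amplitude, $k_p$ is close to the homogeneous feedback $k^0$. So far we know only that $k^0$ is continuous, so uniqueness of solutions requires an argument.

**Lemma 11.** *System (6) with $v=k^0(y)$ has unique forward solutions, and its origin is GAS.*

**Proof.** Let $\zeta$ be a $C^N$ function on a compact interval. For $\theta>0$, Proposition 8 applied to $p^\theta$ shows that
$$\int\big(L_{p^\theta}-(v-k^\theta(y))^2\big)\,d\tau$$
depends only on the two end states. Letting $\theta\to0$, the same holds for $\int(h_N-(v-k^0(y))^2)\,d\tau$. So every closed-loop solution minimizes $\int h_N\,d\tau$ among the $C^N$ functions with the same end states.

The Lagrangian $h_N$ is a polynomial in $\zeta_0,\dots,\zeta_N$, and $\partial^2h_N/\partial\zeta_N^2=2$. By the du Bois-Reymond lemma and bootstrapping, such a minimizer is smooth. It satisfies the Euler–Lagrange equation, which expresses $\zeta_{2N}$ as a polynomial in lower derivatives. Every closed-loop solution is therefore real-analytic in $\tau$.

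Given two forward solutions from one state, extend both backwards by the same solution, which exists by Peano's theorem. The extensions are analytic and agree on an interval, so they coincide. All solutions thus come from (14), and Proposition 6 gives global asymptotic stability. ∎

**Theorem 12.** *Consider (4) under A1 and A2, and let $p$ be a monic Hurwitz polynomial of degree $n+1$. With the variables (5), apply the control*
$$Bu=-A+\Big(k_p(\chi,\zeta),\ -(1+|\eta|^2)^{1/(2N)}\eta\Big).$$
*There are $\varepsilon_0,T,K,\alpha>0$, depending only on $p$, $n_w$ and $C$, such that the origin is GAS for $0<\varepsilon\le\varepsilon_0$. Moreover, every solution, whatever its initial state, satisfies*
$$|(\chi,\eta,\zeta)|\le K\exp\big(-\alpha t/\varepsilon^{2/(n+2)}\big)\qquad\text{for }t\ge T\varepsilon^{2/(n+2)}.$$

**Proof.** The argument follows the idea of homogeneous approximation at infinity [22]. Put $Y=(\chi,\eta,\zeta)$, give $\eta$ the weight $N$, and define
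$$\|Y\|=\max\big\{|\zeta|,\ |\chi_1|^{1/2},\dots,|\chi_n|^{1/N},\ |\eta|^{1/N}\big\},$$
so that $\|\delta_\nu Y\|=\nu\|Y\|$.

Let $X^\theta$ be the vector field formed by (6) with $v=k^\theta(y)$ and by $\eta'=-(\theta^{2N}+|\eta|^2)^{1/(2N)}\eta$. It is continuous in $(\theta,Y)$. By Proposition 6 and Lemma 11, both $X^0$ and $X^1$ have unique forward solutions and a GAS origin. By Proposition 2, the closed loop is
$$Y'=X^1(Y)+d,\qquad |d|\le C\rho\,\Gamma(Y),$$
where $d$ acts only on $(\chi_n,\eta)$.

We use the following fact for $X=X^0$ and $X=X^1$.

(F) *Let $\mathcal K$ be compact and let $\mathcal U$ be a neighbourhood of the origin. There are a time $T_0$, a closed ball $\mathcal B$ and $\kappa>0$ with the following property. If a continuous system differs from $X$ by at most $\kappa$ on $\mathcal B$, then its solutions from $\mathcal K$ stay in $\mathcal B$ on $[0,T_0]$ and lie in $\mathcal U$ at time $T_0$.*

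Indeed, attraction under $X$ is uniform on $\mathcal K$. Choose $T_0$ so that $X$ carries $\mathcal K$ into the interior of $\mathcal U$, and choose $\mathcal B$ to contain these orbits in its interior. By the Arzelà–Ascoli theorem, a sequence of counterexamples with $\kappa\to0$ would have a subsequence converging to a solution of $X$. This contradicts the choice of $T_0$ or of $\mathcal B$.

*Large states.* Suppose that $\nu=\|Y(\tau_0)\|\ge1$, and put $\hat Y(\tau)=\delta_{1/\nu}Y(\tau_0+\tau/\nu)$. Then $\|\hat Y(0)\|=1$ and
$$\hat Y'=X^{1/\nu}(\hat Y)+\hat d,\qquad|\hat d|\le C\rho\,\nu^{-N-1}\Gamma(\delta_\nu\hat Y)\le C\rho\,\Gamma(\hat Y).$$
Apply (F) to $X^0$, with $\mathcal K=\{\|Y\|=1\}$ and $\mathcal U=\{\|Y\|<1/2\}$. We obtain $\nu_0\geq1$ such that, for $\nu\ge\nu_0$ and all small $\rho$, the solution exists until time $\tau_0+T_0/\nu$ and then satisfies $\|Y\|\le\nu/2$.

Repeat this step as long as $\|Y\|\ge\nu_0$. The durations are dominated by a geometric series. Hence every solution reaches $\{\|Y\|\le\nu_0\}$ within time $2T_0/\nu_0$.

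*Small states.* The field $X^1$ is smooth and has a Hurwitz linearization, and $\Gamma(Y)=O(|Y|)$ near the origin. A quadratic Lyapunov function gives an invariant neighbourhood $\mathcal U_1$ in which the origin is exponentially stable. Neither $\mathcal U_1$ nor the constants depend on $\rho$, provided that $\rho$ is small.

*Intermediate states.* Apply (F) to $X^1$, with $\mathcal K=\{\|Y\|\le\nu_0\}$ and $\mathcal U=\mathcal U_1$. For small $\rho$, all solutions from $\mathcal K$ lie in $\mathcal U_1$ after a fixed time.

The three steps give stability and the bound $|Y(\tau)|\le K\exp(-\alpha\tau)$ for $\tau\ge T$. Substituting $\tau=t/\rho^2$ finishes the proof. ∎

## 6 Example: the planar fold

Let $n=1$, write $\chi=\chi_1$, and take $p=s^2+p_1s+p_2$ with $p_1,p_2>0$. Then $c_1=p_1^2-2p_2$ and $c_0=p_2^2$. The cost is
$$\int_0^\infty\big(v^2-2\chi^3+c_1\chi^2-c_0\chi\big)\,d\tau .$$
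Its integrand changes sign, but integration by parts gives
$$L_p\simeq(\zeta'')^2+10\zeta^2(\zeta')^2+2\zeta^6+c_1\big((\zeta')^2+\zeta^4\big)+c_0\zeta^2 ,$$
which is positive definite when $c_1\ge0$.

With $\zeta'=-(\zeta^2+\chi)$, the interpolation conditions give $b=\zeta s+\zeta'+a_1\zeta$. Equation (10) becomes
$$a_1^2=c_1+\zeta^2+2a_2,\qquad a_2^2=c_0+\big(a_1\zeta-\zeta^2-\chi\big)^2 .$$
By Proposition 5 this system has exactly one solution with $a_1,a_2>0$. It is found from a single quartic equation. The optimal feedback is
$$k_p=(2\zeta-a_1)(\zeta^2+\chi)+(a_2-\zeta^2)\,\zeta .\tag{20}$$

Thus (20) is the backstepping law (9), with the constant gains $p_1$ and $p_2$ replaced by the state-dependent gains $a_1$ and $a_2-\zeta^2$. The proof of Proposition 6 shows that $a_1>p_1$ away from the origin, so the two laws differ at every point with $\zeta=0$ and $\chi\ne0$. By Theorem 10, the law (9) is not slow-optimal for any positive gains.

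On the critical manifold $\chi=-\zeta^2$, the equations for $a$ give $(a_2-\zeta^2)^2=c_0+c_1\zeta^2+2\zeta^4>0$. Hence, on that manifold,
$$k_p=\zeta\sqrt{c_0+c_1\zeta^2+2\zeta^4},$$
whereas (9) equals $p_2\zeta$. This cubic growth removes the second equilibrium of Remark 4 when $\varepsilon$ is small.

The same formula shows that, for $n=1$, the exponent $3$ of $|z|$ in A2 cannot be raised in Theorem 12. For $q>3$, the drift $f=-|z|^q$ produces a second equilibrium for every $\varepsilon>0$.

## 7 Conclusions

For the fold normal form driven by a chain of integrators, the poles determine the feedback near the fold once we require optimality for a slow penalty and equal treatment of the two branches. The cost is then a combination of KdV integrals, and the optimal control problem has a global solution given by spectral factorization. For small $\varepsilon$, this feedback also tolerates any unknown drift that satisfies A2.

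The optimality and uniqueness results concern the exact normal form with constant drift, and we do not claim that optimality persists under perturbation. It remains open whether a comparable solution exists for the more degenerate points treated in [2,3], or for systems with several fast variables.
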